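# The Double Encoding versus the Hidden Variable Encoding: Near-Maximal Search Gaps at Inverse-Ackermann Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Arc consistency prunes more in the dual and double encodings of a non-binary Constraint Satisfaction Problem (CSP) than in its hidden variable encoding. We ask how much search this extra pruning can save when arities and domains are small. For each fixed $\varepsilon>0$, we construct problems with at most $n$ variables, domain size $d$ and $n^{3+o(1)}$ constraints that arc consistency in the double encoding refutes without search. Maintaining arc consistency in their hidden variable encoding, with $d$-way branching and any dynamic variable ordering, takes at least $d^{(1-\varepsilon)n}$ nodes. Constant arity suffices if $d\ge\log^* n$. Arity $O(\alpha(n)^2)$, where $\alpha$ is the inverse Ackermann function, suffices for every $d\ge2$. When arity and domain size are both constant we obtain $d^{(1-\varepsilon)n/\log^* n}$ nodes, and $\log^*$ can be replaced by any fixed level of the inverse Ackermann hierarchy. Measured by the number of variables, this also improves the $2^{\Omega(n/\log n)}$ separation between constant-width and tree-like resolution given by pebbling formulas.

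## 1. Introduction

A non-binary CSP can be handed to a binary solver in several ways, and the choice determines how much the solver infers. Arc consistency (AC) in the hidden variable encoding passes information between constraints one variable at a time. AC in the dual and double encodings passes it through all the variables that two constraints share.

Samaras and Stergiou (2005) compared the algorithms that maintain arc consistency (MAC) in these encodings. They showed that, under a common variable ordering, MAC in the double encoding is at most polynomially more expensive than MAC in the hidden variable encoding, and that no such bound holds in the other direction. Their witness, taken from Bacchus, Chen, van Beek and Walsh (2002), has $4m+2$ variables with $m$ values each. The node count given for it is of order $m^{\log m}$, a tiny part of a search space of size $m^{4m+2}$.

This leaves the size of the advantage undetermined. *Can one call to AC in the double encoding do the work of an almost exhaustive search in the hidden variable encoding, even if that search uses the best variable ordering?* The question is interesting for small arities and domains, because only then can the encodings be stored. For constant arity and domain size, the best published bound that we know comes from pebbling formulas (Ben-Sasson, Impagliazzo, & Wigderson, 2004) and is $2^{\Omega(n/\log n)}$.

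We show that the answer is yes as soon as either the arity or the domain size is allowed to grow extremely slowly. For every fixed $\varepsilon>0$, our contributions are the following.

- We construct problems that AC in the double encoding refutes outright, and on which $d$-way MAC in the hidden variable encoding needs $d^{(1-\varepsilon)n}$ nodes. This holds with constant arity when $d\ge\log^* n$, and with arity $O(\alpha(n)^2)$ for all $d\ge2$. The exponent is optimal up to $\varepsilon$, since $2d^n$ nodes always suffice.

- With constant arity and any fixed $d\ge2$, we obtain $d^{(1-\varepsilon)n/\lambda_r(n)}$ nodes. Here $\lambda_r$ is any fixed level of the inverse Ackermann hierarchy, and the arity depends on $r$ and $\varepsilon$. We do not settle whether this last factor can be removed.

- These bounds survive $d$-way branching on dual variables, and also singleton consistency tests on the original variables. In contrast, 2-way branching on dual variables refutes the same problems with a number of nodes linear in the number of tuples.

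- We derive formulas with constant-width resolution refutations whose tree-like refutations have size at least $2^{(1-\varepsilon)n/\lambda_r(n)}$.

Section 2 fixes the terminology, and Section 3 constructs the problems. Section 4 analyzes them in the dual and double encodings, and Section 5 in the hidden variable encoding. Section 6 states the resulting separations and their limits. Earlier work is reviewed in Section 7, and Section 8 concludes.

## 2. Background

### 2.1 Basic Definitions

We write $n$ for the number of variables of a CSP, $d$ for the domain size, $e$ for the number of constraints and $k$ for the largest arity. A constraint consists of a set of variables, its *scope*, and a set of allowed tuples. We regard a tuple as a set of variable-value pairs, so $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$.

Domains are *generalized arc consistent* (GAC) if each value occurs, in every constraint on its variable, in an allowed tuple drawn from the domains. For binary constraints this property is called AC. Domains are *singleton GAC* (SGAC) if, after any one variable is restricted to any one of its values, they still contain non-empty GAC subdomains.

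Enforcing one of these properties yields the largest subdomains that have it. We call an empty domain a *wipeout*. To rule out a wipeout, it is enough to exhibit non-empty subdomains with the property.

### 2.2 Binary Encodings

Each encoding has one *dual variable* per constraint, ranging over its allowed tuples.

- In the *dual encoding* (DE) of Dechter and Pearl (1989), two dual variables must agree on the original variables that they share.
- In the *hidden variable encoding* (HVE) of Rossi, Petrie and Dhar (1990), the original variables are kept. Each dual variable must agree with each original variable in its scope.
- The *double encoding* (Stergiou & Walsh, 1999) has both kinds of constraints.

AC in the HVE removes the same original values as GAC in the non-binary problem.

### 2.3 Search Algorithms

MAC enforces AC at each node and backtracks on a wipeout. Otherwise it picks an uninstantiated variable and creates one child for each remaining value. This is *$d$-way branching*. No nogoods are learned.

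Adapting the names used by Samaras and Stergiou, MHAC is MAC in the HVE with branching on original variables, and MHAC-*full* may also branch on dual variables. A *run* may choose its variable arbitrarily at each node. A lower bound for all runs therefore covers every ordering heuristic, whatever its cost.

### 2.4 Slowly Growing Functions

Let $F^{(a)}$ denote the $a$-fold iterate of $F$. For integers $z\ge2$, put
$$F_0(z)=z+1,\qquad F_{s+1}(z)=F_s^{(z)}(z).$$
Thus $F_1(z)=2z$ and $F_2(z)=z2^z$. Each $F_s$ is increasing, and $F_{s+1}(z)\ge F_s(z)>z$. For $n\ge2$, define
$$\lambda_s(n)=\min\{a\ge1: F_s^{(a)}(2)>n\},\qquad \alpha(n)=\min\{r\ge1:F_r(2)>n\}.$$
Logarithms are to base 2. We have $\lambda_0(n)=n-1$, $\lambda_1(n)=\lfloor\log n\rfloor$, $\lambda_2(n)\le\log^*n$ and $\lambda_{s+1}(n)\le\lambda_s(n)$. The function $\alpha$ is a version of the inverse Ackermann function, and $\lambda_{\alpha(n)}(n)=1$.

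## 3. A Family of Pointer Problems

Our problems express a simple contradiction. There are finitely many columns, the first is active, and every active column points to a later active column. A procedure with little memory finds a violation by following the pointers. A search algorithm can be made to examine almost every column, because an adversary can keep pointing just past the columns examined so far.

The difficulty is that a pointer has $\log n$ bits, far more than we can afford per column. We therefore spread each pointer over the columns that it skips. Three requirements must hold together:

1. The pointer can be written even if most of those columns have already been fixed.
2. A few columns suffice to certify its value.
3. Pieces of later pointers cannot be mistaken for pieces of this one.

### 3.1 Readers

We first work with auxiliary variables called *registers*, which range over a finite set $\Sigma$ of *symbols*.

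**Definition 3.1** A *reader* is a finite rooted acyclic digraph in which each node $u$ carries a partial assignment $\sigma_u$ of the registers, called its *memory*. The root has empty memory. Each non-sink $u$ also has a non-empty *scope* $S_u$, a set of registers containing those of $\sigma_u$. For every assignment $\tau\supseteq\sigma_u$ of $S_u$, there must be a successor $u'$ with $\sigma_{u'}\subseteq\tau$. The memories of the sinks are the *nogoods* of the reader.

### 3.2 Columns, Cells and Levels

Fix $0<\varepsilon<1$, a sufficiently large $n$, a domain size $d\ge2$ and an integer $r$ with $1\le r\le\alpha(n)$. Set
$$R=\lceil4/\varepsilon\rceil,\quad B=24R^3,\quad T=2rB+2,\quad h=2T,\quad \beta=Rh,$$
$$w=2r+B+2,\qquad q=\lceil\lambda_r(n)/d\rceil,\qquad M=\lfloor n/(q\beta)\rfloor.$$

*Columns* are the non-negative integers. Each column contains $B$ *cells*. There are $2r$ *tracks* $(s,b)$, where $0\le s<r$ and $b\in\{1,2\}$.

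A column $i<M$ has registers $y_{i,0},\dots,y_{i,q-1}$. A symbol consists of a *tag* from $\{\textit{blank},\textit{more},0,\dots,d-1\}$ and $2rB$ bits, so $|\Sigma|\le d^T$. The bits of $y_{i,0}$ say which cells of column $i$ are *marked* on which tracks. The bits of the other registers are ignored. Column $i$ is *active* if the tag of $y_{i,0}$ is not blank. The *zero symbol* has a blank tag and no marks. Columns $i\ge M$ have no registers and no marks.

The cells from column $i$ onwards are divided into *levels*. Level $L_0(i)$ consists of the cells of column $i$. For $\ell\ge1$, level $L_\ell(i)$ consists of the cells of the columns in $[i+R^{\ell-1},\,i+R^\ell)$. A subset of a level is *large* if it contains at least a fraction $1/(2R)$ of that level.

**Proposition 3.1** There are maps with the following properties, for all $i$ and $\ell$.

1. $\Gamma_i$ sends each cell of $L_\ell(i)$ to a set of at most $B$ cells of $L_{\ell+1}(i)$. If $A\subseteq L_\ell(i)$ and $A'\subseteq L_{\ell+1}(i)$ are large, then $\Gamma_i(A)$ meets $A'$.
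2. $\varphi_i$ sends each ordered pair of cells of $L_\ell(i)$ to a number in $\{0,\dots,R^{\ell+1}-1\}$. If $A,A'\subseteq L_\ell(i)$ are large, then $\varphi_i$ takes all these values on $A\times A'$.
3. $\gamma:\{0,\dots,d-1\}^\beta\to\Sigma$ remains surjective when any $\beta-h$ of its arguments are fixed in any way.

**Proof:** We choose the maps at random, separately for each level. Let $m=|L_\ell(i)|$. Then $m\ge BR^\ell/2=12R^{\ell+3}$ and $|L_{\ell+1}(i)|\le Rm$.

For 1, give each cell $B$ independent uniform neighbors. A given large pair is not joined with probability at most $\exp(-Bm/(4R^2))=\exp(-6Rm)$. There are at most $2^{(R+1)m}$ pairs.

For 2, a given value is absent from a given large product with probability at most $\exp(-m^2/(4R^{\ell+3}))\le\exp(-3m)$. There are at most $m4^m\le8^m$ choices of value and product.

For 3, a given restriction misses a given symbol with probability at most $\exp(-d^h/d^T)=\exp(-d^T)$. There are at most $(d+1)^\beta d^T\le d^{(4R+1)T}$ choices, and $(4R+1)T\ln d<T^2d\le d^T$.

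In each case the total failure probability is less than 1. □

### 3.3 Following the Pointers

A pointer is described by digits $a_r,\dots,a_0$. Starting from $z_{r+1}=2$, put $z_s=F_s^{(a_s)}(z_{s+1})$. The pointer leads from column $i$ to column $i+z_0-1$.

The digit $a_r$ is stored in the tags of column $i$. Each other digit $a_s$ is the $\varphi_i$-value of two marked cells in level $\ell_s(z_{s+1})$, where
$$\ell_s(z)=\min\{\ell\ge0:\ R^{\ell+1}\ge\min(z,\lambda_s(n))\}.$$
The two cells are found by following paths of marks from column $i$. Minimality of $\ell_s(z)$ gives, for $z\ge2$,
$$R^{\ell_s(z)}\le\min(z-1,\ \lambda_s(n)).\tag{1}$$
Thus each digit is stored in columns that the preceding digits have already shown to be skipped. This is how we meet the third requirement.

**Example 3.1** Let $r=2$ and consider a pointer of length 99, so that $z_0=100$. Take $a_2=1$, which gives $z_2=8$. Then take $a_1=3$, which gives $z_1=64$, and finally $a_0=36$. The digit $a_1$ is stored within the first 7 columns. Once it is known, we may look for $a_0$ within the first 63.

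Figure 1 gives the procedure. To read a cell is to read the register holding its marks, if that register exists.

```
procedure Follow
1:  i ← 0; read y[0,0]; if its tag is blank then fail
2:  loop
3:      j ← 0
4:      while the tag of y[i,j] is more
5:          if j+1 = q then fail
6:          read y[i,j+1]; if its tag is blank then fail else j ← j+1
7:      a ← d·j + (tag of y[i,j]); if a ≥ λ_r(n) then fail
8:      z ← F_r^(a)(2)
9:      for s ← r−1 down to 0
10:         for b ← 1, 2
11:             U ← L_0(i)
12:             for t ← 0 to ℓ_s(z)
13:                 read the cells of U; if none is marked on (s,b) then fail
14:                 p[s,b] ← the first such cell; U ← Γ_i(p[s,b])
15:         a ← φ_i(p[s,1], p[s,2]); z ← F_s^(a)(z)
16:     i' ← i+z−1; if i' ≥ M then fail
17:     read y[i',0]; if its tag is blank then fail else i ← i'
```

Figure 1: *Follow*, a procedure that follows pointers until it finds a violation.

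We call one execution of lines 3–17 a *pass at $i$*. Between reads, the memory contains only the values of the following registers:

- $y_{i,0}$ and $y_{i,j}$, for the current $i$ and $j$;
- for each track on which a cell has been found in this pass, the register holding the current cell $p[s,b]$.

If a read causes failure in line 1, 6, 13 or 17, the values just read are kept as well.

Take as nodes the reachable states of *Follow* just before a read or at a failure. The scope of a node consists of its remembered registers and those about to be read. Since $z\ge2$, each completed pass increases $i$, so the graph is finite and acyclic. It is therefore a reader. From now on, "nogood" refers to this reader.

### 3.4 The Non-binary Problem

**Definition 3.2** The problem $P$ has, for each register, a *block* of $\beta$ variables with domain $\{0,\dots,d-1\}$. An assignment to a union of blocks *decodes* to an assignment of their registers by applying $\gamma$ to each block. For each distinct scope $S$ of the reader, $P$ has a constraint $c_S$ on the blocks of $S$. It allows exactly the tuples whose decoding contains no nogood.

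#### 3.4.1 Complexities

**Proposition 3.2** For a constant $C$ depending only on $\varepsilon$, the problem $P$ has at most $n$ variables, arity at most $Cr^2$, and at most $n^3(C\log n)^{2r}$ constraints. Each constraint involves at most $w$ blocks.

**Proof:** There are $Mq\beta\le n$ variables. Between reads the memory has at most $2r+2$ registers, and a read involves at most $B$. So a scope has at most $w$ registers, and the arity is at most $w\beta=O(r^2)$.

Lines 1 and 6 account for at most $1+Mq$ scopes. Any other scope is determined by $i$, the first digit, the track in progress (or the fact that line 17 has been reached), and the current cells $p[s,b]$. The first digit has at most $\lambda_r(n)\le\log n$ values. By (1), each $p[s,b]$ is either undefined or one of at most $B\lambda_s(n)$ cells. The number of scopes is thus at most
$$1+n+(2r+1)\,n\log n\prod_{s=0}^{r-1}(B\lambda_s(n)+1)^2.$$
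The bound follows from $\lambda_0(n)<n$ and $\lambda_s(n)\le\log n$ for $s\ge1$. □

Since $r\le\alpha(n)$, there are at most $n^{3+o(1)}$ constraints. For fixed $d$, the same bound holds for the total number of tuples. For fixed $r$, that number is polynomial in $n$ and $d$.

## 4. Propagation in the Dual and Double Encodings

The constraints between dual variables can retrace the reader from its sinks to its root.

**Proposition 4.1** Enforcing AC in the DE of $P$, and hence in its double encoding, causes a wipeout. In particular, $P$ is insoluble.

**Proof:** Suppose that the DE has non-empty AC subdomains. We show, by induction from the sinks, that for each node $u$ no remaining tuple has a decoding that contains $\sigma_u$. For sinks this holds by Definition 3.2.

Let $u$ be a non-sink, and suppose that the decoding of a remaining tuple $\tau$ contains $\sigma_u$. Some remaining tuple $\tau'$ of $c_{S_u}$ agrees with $\tau$ on all shared variables. This follows from AC, or from non-emptiness if no variables are shared. The blocks of the registers of $\sigma_u$ are shared, so the decoding of $\tau'$ is an assignment of $S_u$ that extends $\sigma_u$. It therefore contains the memory of a successor of $u$, contrary to the induction hypothesis.

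The root has empty memory, which every decoding contains. This is a contradiction. □

## 5. Search in the Hidden Variable Encoding

We first show how to write a pointer around columns that have already been fixed. We then build an adversary for queries to registers, and use it to count search nodes.

### 5.1 Writing a Pointer

Let $Q$ be a finite set of columns. Columns outside $Q$, and their cells, are called *open*.

**Definition 5.1** Column $i$ is *good* for $Q$ if, for every $m\ge1$, the interval $[i,i+m)$ contains at least $2m/R$ open columns.

A good column is open, as the case $m=1$ shows.

**Proposition 5.1** Let $i$ be good for $Q$, and let $g\ge1$ satisfy $i+g<M$. There is an assignment to all registers of the columns in $[i,i+g)$, called a *record*, with these properties.

1. All its registers in columns of $Q$ hold the zero symbol, and $i$ is its only active column.
2. If a nogood arising in a pass at $i$ agrees with the record on their common registers, then that nogood gives $y_{i+g,0}$ a blank tag.

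**Proof:** *The digits.* Start from $z_{r+1}=2\le g+1$. For $s=r,\dots,0$, let $a_s\ge0$ be the largest integer such that $z_s=F_s^{(a_s)}(z_{s+1})\le g+1$. Since $F_0$ adds 1, we have $z_0=g+1$.

We have $a_s<\lambda_s(n)$ for every $s$, because $F_s^{(a_s)}(2)\le g+1\le n$. For $s<r$, the maximality of $a_{s+1}$ gives
$$F_s^{(z_{s+1})}(z_{s+1})=F_{s+1}(z_{s+1})>g+1,$$
so $a_s<z_{s+1}$ as well. Writing $\ell_s$ for $\ell_s(z_{s+1})$, we conclude that $a_s<R^{\ell_s+1}$. By (1), $R^{\ell_s}\le g$. Hence levels $0,\dots,\ell_s$ of $i$ lie inside $[i,i+g)$.

*The paths.* Put $A_0=L_0(i)$, and let $A_{\ell+1}$ be the set of open cells in $\Gamma_i(A_\ell)$. We claim that every $A_\ell$ is large.

Since $i$ is good, level $\ell+1$ has at least $2R^\ell-R^\ell=R^\ell$ open columns. So at least a fraction $1/R$ of its cells are open. If $A_\ell$ is large, Proposition 3.1(1) implies that less than a fraction $1/(2R)$ of level $\ell+1$ lies outside $\Gamma_i(A_\ell)$. The claim follows by induction.

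For each $s<r$, Proposition 3.1(2) gives cells $p_{s,1},p_{s,2}\in A_{\ell_s}$ with $\varphi_i(p_{s,1},p_{s,2})=a_s$. Each $p_{s,b}$ ends a $\Gamma_i$-path of open cells that has one cell in each of the levels $0,\dots,\ell_s$. Mark exactly the cells of this path on track $(s,b)$.

*The tags.* Let $j=\lfloor a_r/d\rfloor$, which is less than $q$. Give $y_{i,0},\dots,y_{i,j-1}$ the tag *more*, and give $y_{i,j}$ the tag $a_r\bmod d$. All other tags are blank and all other bits are zero. Property 1 holds.

*Property 2.* Consider a failure in a pass at $i$ whose memory $\sigma$ agrees with the record. We may use only the values retained in $\sigma$, and not those forgotten on the way.

In the record, every tag *more* is followed by a non-blank tag, and the only numeric tag yields $a_r<\lambda_r(n)$. So the failure is not in lines 5–7. Hence $\sigma$ retains a numeric tag in column $i$, and line 8 computed $z_r$.

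Suppose that iteration $s$ of line 9 began with $z=z_{s+1}$. It inspects only levels $0,\dots,\ell_s$. These lie inside the record, and each has exactly one mark on track $(s,b)$. Any cell $p[s,b]$ retained in $\sigma$ is marked on that track, so it lies on our path.

It follows that the failure is not in line 13 of this iteration. There $U$ would be either $L_0(i)$ or the neighbor set of a retained cell below level $\ell_s$. In both cases $U$ contains a cell of our path, whereas $\sigma$ would say that this cell is unmarked. So the iteration was completed, $\sigma$ retains both end cells, and they are $p_{s,1}$ and $p_{s,2}$. Line 15 therefore computed $z_s$.

By induction, line 16 computed $i'=i+z_0-1=i+g<M$. The failure is thus in line 17, and $\sigma$ gives $y_{i+g,0}$ a blank tag. □

### 5.2 An Adversary

Put $\theta=(1-2/R)M$.

**Proposition 5.2** There is a deterministic strategy for answering adaptive queries to registers such that the answers to any sequence of at most $\theta$ queries contain no nogood.

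**Proof:** Let $Q$ be the set of columns that contain a queried register. The *head* is the least column that is good for $Q$. It exists because $Q$ is finite. It is initially 0, and it never decreases as $Q$ grows.

We first show that the head stays below $M$. Suppose that it is at $i>0$. Every earlier column begins an interval in which more than a fraction $1-2/R$ of the columns belong to $Q$. Take such an interval at 0, then one at the first column not yet covered, and continue until $[0,i)$ is covered. These intervals are disjoint, so $|Q|>(1-2/R)i$. As $|Q|\le\theta$, we get $i<M$.

The strategy maintains the following commitments. The columns before the head are partitioned into records. Beyond the head, all registers in columns of $Q$ hold the zero symbol. Nothing else is committed.

On a query, add its column to $Q$. If the head moves from $i$ to $i'>i$, write a record on $[i,i')$, applying Proposition 5.1 with the *previous* set $Q$, for which $i$ was good. Property 1 ensures that earlier commitments are kept. If the queried column lies beyond the new head, commit its registers to zero. The queried column is not the new head, since the head is open. The queried register is therefore committed, and we return its value.

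Suppose that the answers contain a nogood. Column 0 and every column immediately after a record is either active or is the head, and no register of the head has been queried. So the answers give none of these columns a blank first tag. This excludes the nogoods of line 1.

Any other nogood arises in a pass at some column $i$, and says that $i$ is active. Then $i$ begins a record. By property 2, the nogood gives a blank first tag to the column immediately after that record, which we have just excluded. □

### 5.3 Search Algorithms

**Proposition 5.3** Every run of MHAC-*full* on $P$ visits at least $d^{(\beta-h)(\theta-w-1)}$ nodes. So does every run of the $d$-way algorithm that maintains SGAC in the non-binary representation.

**Proof:** We build a random partial assignment $\rho$ of the original variables, starting from the empty one. To *draw* a variable that is already in $\rho$, do nothing. Otherwise give it a uniformly random value. If this leaves exactly $h$ unassigned variables in its block, ask the adversary for the value of the corresponding register. Then complete the block, by a fixed rule, so that it decodes to that value. Proposition 3.1(3) makes this possible, and we say that the block is now *settled*. Each settled block has used $\beta-h$ random choices.

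Let $D_\rho$ give the variables of $\rho$ their assigned values and give every other original variable its full domain.

*Claim. If at most $\theta-w$ blocks are settled, $D_\rho$ is GAC. If at most $\theta-w-1$ are settled, it is SGAC.*

Take a constraint, a variable $x$ in its scope, and a value $a\in D_\rho(x)$. Continue the process hypothetically by drawing $x$ with outcome $a$, and then drawing the rest of the scope. This settles at most $w$ more blocks. By Proposition 5.2 the resulting tuple is allowed, so it supports $a$. For the second statement, drawing $x$ with outcome $a$ settles at most one block. By the first statement, this gives non-empty GAC subdomains in which $x=a$. The claim is proved.

In the HVE, give each dual variable all its allowed tuples that agree with $\rho$. When $D_\rho$ is GAC, these domains together with $D_\rho$ are non-empty and AC.

Now walk down the search tree. If a node branches on an original variable, draw that variable. If it branches on a dual variable, draw the variables of its scope in a fixed order. Then move to the child that agrees with $\rho$. Stop at the first node where more than $\theta-w-1$ blocks are settled.

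At every earlier node, $\rho$ contains all decisions on the branch. By the claim, the domains after propagation contain those described above. The node is therefore not a dead end, and it has children because $P$ is insoluble. The child that we need exists: a drawn value belongs to $D_\rho$, and a drawn tuple agrees with $\rho$ and is allowed by Proposition 5.2. So the walk always reaches a stopping node.

Every random choice appears in a decision on the branch. A stopping node thus determines all the choices made, and there are at least $(\beta-h)(\theta-w-1)$ of them. Each stopping node is reached with probability at most $d^{-(\beta-h)(\theta-w-1)}$. These probabilities sum to 1, which gives the bound. □

## 6. The Gap between the Encodings

### 6.1 Separations

We can now state the main result.

**Proposition 6.1** For every $0<\varepsilon<1$ there are $C$ and $n_0$ with the following property. For all $n\ge n_0$, $d\ge2$ and $1\le r\le\alpha(n)$, there is a CSP with at most $n$ variables, domain size $d$, arity at most $Cr^2$ and at most $n^3(C\log n)^{2r}$ constraints, such that:

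1. AC in its dual or double encoding causes a wipeout.
2. Every run of MHAC, of MHAC-*full*, or of $d$-way search maintaining SGAC visits at least
$$d^{\,(1-\varepsilon)\,n/\lceil\lambda_r(n)/d\rceil}$$
nodes.

**Proof:** Take the problem $P$ and apply Propositions 3.2, 4.1 and 5.3. Since $\beta-h=(1-1/R)\beta$ and $\beta M\ge n/q-\beta$,
$$(\beta-h)(\theta-w-1)\ \ge\ (1-3/R)\frac nq-\beta(w+2).$$
Here $\beta(w+2)=O(\alpha(n)^2)$ and $q\le\log n$. Beyond a threshold on $n$ that depends only on $\varepsilon$, the subtracted term is at most $n/(Rq)$. The exponent is then at least $(1-4/R)n/q\ge(1-\varepsilon)n/q$. □

**Corollary 6.1** For fixed $\varepsilon$, problems refuted by AC in the double encoding can force the following numbers of nodes on all three algorithms.

| domain size | arity | nodes, at least |
|---|---|---|
| any $d\ge\log^*n$ | constant | $d^{(1-\varepsilon)n}$ |
| any $d\ge2$ | $O(\alpha(n)^2)$ | $d^{(1-\varepsilon)n}$ |
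| any $d\ge2$ | constant | $d^{(1-\varepsilon)n/\log^*n}$ |

In the first and last rows, $\log^*n$ may be replaced by $\lambda_r(n)$ for any fixed $r$, with the arity depending on $r$.

**Proof:** For the first and last rows take $r=2$, or the given $r$. For the second row take $r=\alpha(n)$. □

The *width* of a resolution refutation is the size of its largest clause. The Boolean case gives the following.

**Corollary 6.2** For fixed $\varepsilon$, large $n$ and $1\le r\le\alpha(n)$, there is a CNF formula on at most $n$ variables that has a resolution refutation of width $O(r^2)$ and size at most $n^{3+o(1)}$, while all its tree-like refutations have size at least $2^{(1-\varepsilon)n/\lambda_r(n)}$.

**Proof:** Take $d=2$ and write one clause for each forbidden tuple of $P$. Suppose that AC in the DE deletes a tuple $\tau$ for lack of support in a constraint $c$. All tuples over the scope of $c$ that agree with $\tau$ have already been excluded. Resolving their clauses gives a clause that excludes the shared part of $\tau$. A wipeout yields the empty clause in the same way. Every clause used lies within one scope, so the width is at most $k$ and there are at most $e3^k$ distinct clauses.

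A tree-like refutation gives a decision tree, no larger than itself, with a falsified clause at each leaf. MHAC can follow that tree and visits no more nodes than it has. □

### 6.2 Limits of the Separation

Two simple observations show which features of Proposition 6.1 matter. The first concerns *2-way branching*, where a node has the two children $v=\tau$ and $v\ne\tau$.

**Proposition 6.2** Suppose that AC in the DE wipes out a CSP with $m$ allowed tuples in total. Then MAC in the HVE, with 2-way branching on dual variables, has a run with at most $2m+1$ nodes.

**Proof:** At a node that is not a dead end, the dual domains are non-empty, so they cannot be AC in the DE. Choose $\tau\in D(v)$ with no support in some $D(v')$. In the branch $v=\tau$, AC in the HVE fixes the original variables of $v$ and then empties $D(v')$. The other branch has lost a tuple, and this can happen at most $m$ times. □

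Samaras and Stergiou left open whether branching on dual variables can make the HVE substantially more efficient. On our problems with $q=1$ and fixed $d$, the answer depends on the branching scheme. With $d$-way branching, $d^{(1-\varepsilon)n}$ nodes are still needed. With 2-way branching, $n^{3+o(1)}$ suffice.

The second observation is that a linear number of constraints would not have been enough. It rests on the following theorem of Dymond and Tompa (1985), in the formulation of Chan (2013). Consider an acyclic digraph with $m$ vertices and bounded out-degree, whose vertices have hidden labels true or false. Given one true vertex, $O(m/\log m)$ adaptive label queries suffice to find a true vertex with no true out-neighbor.

**Proposition 6.3** Fix $k$ and $d$. If AC in the DE wipes out a CSP with $e\ge2$ constraints, then MHAC has a run with $2^{O(e/\log e)}$ nodes.

**Proof:** Form a digraph on the forbidden tuples, the deleted tuples and a root. A tuple deleted for lack of support in $c$ points to all tuples over the scope of $c$ that agree with it. Each of these is forbidden or was deleted earlier. The root points to all tuples over the scope that was wiped out. This digraph is acyclic, and has $O(e)$ vertices and bounded out-degree.

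Under a complete assignment, label the root true, and label a tuple true if the assignment contains it. Every true vertex other than a forbidden tuple has a true out-neighbor. So $O(e/\log e)$ label queries locate a violated constraint. Each query is answered by instantiating at most $k$ variables, which gives a search tree of depth $O(e/\log e)$. □

### 6.3 Discussion

Our bounds are measured by the number of variables, which determines the size of the search space. Proposition 6.3 shows that, for fixed arity and domain size, the logarithmic loss cannot be removed if one measures by the number of constraints.

The result concerns the worst case. The maps of Proposition 3.1 come from a probabilistic argument and the constants are large, so we do not propose these problems as benchmarks.

## 7. Related Work

AC in the DE is the pairwise consistency of Janssen, Jégou, Nouguier and Vilarem (1989). Stergiou and Walsh (1999) proved it strictly stronger than AC in the HVE. Bacchus et al. (2002) gave the superpolynomial example that Samaras and Stergiou (2005) carried over to the double encoding. The latter paper also exhibits an SGAC problem that AC in the double encoding refutes. Proposition 6.1 shows that such a problem can resist SGAC throughout an almost exhaustive search. Hwang and Mitchell (2005) separated 2-way from $d$-way branching for CSPs in general.

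The closest earlier result is due to Ben-Sasson et al. (2004). Their pebbling formulas have linear size and constant-width refutations, but need tree-like size $2^{\Omega(n/\log n)}$. They also gave a nearly matching simulation in terms of proof size, of which Proposition 6.3 is an analogue. Pudlák and Impagliazzo (2000) proved tree-like bounds of $2^{(1-\varepsilon)n}$ with clauses of constant size. Their formulas are hard systems of parity equations, and do not supply the narrow refutations needed here.

Another route towards a linear exponent is the hardness condensation of Razborov (2016), which replaces variables by overlapping parities of fewer variables. Berkholz and Nordström (2016) applied it to pebbling formulas. Li and Zhong (2026) used it to remove logarithmic losses from a size-depth trade-off for formulas with short resolution proofs. However, condensing by a factor $\log n$ while keeping expansion on sets of linear size requires parities of length $\Omega(\log\log n)$. With parities of constant length, the same analysis still loses a power of $\log n$. Our construction uses neither pebbling lower bounds nor condensation.

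Several ingredients are borrowed:

- Readers are a form of the Prover strategies of Pudlák (2000), and the underlying contradiction is the iteration principle (Buss & Krajíček, 1994).
- Good columns, the covering argument and expanders at every scale come from depth-robust graphs (Erdős, Graham, & Szemerédi, 1975; Alwen, Blocki, & Pietrzak, 2018).
- Writing around fixed cells is the subject of coding for defective memories (Kuznetsov & Tsybakov, 1974).
- Replacing variables by blocks to turn query depth into tree size is standard (see Urquhart, 2011).

Inverse-Ackermann trade-offs are also familiar from bounded-depth superconcentrators (Dolev, Dwork, Pippenger, & Wigderson, 1983). The new ingredient is the pointer representation of Section 3.3, together with Proposition 5.1.

## 8. Conclusion

We asked how much search the constraints between dual variables can save. Against $d$-way MAC in the HVE under its best variable ordering, a single call to AC in the double encoding can replace $d^{(1-\varepsilon)n}$ nodes. Constant arity suffices for domains of size $\log^*n$, and arity $O(\alpha(n)^2)$ suffices for Boolean domains.

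When both parameters are constant, our exponent falls short of linear by a factor $\lambda_r(n)$, where $r$ can be any constant if the arity is chosen accordingly. Whether a gap of $d^{\Omega(n)}$ is possible in that case remains open.

## References

Alwen, J., Blocki, J., & Pietrzak, K. (2018). Sustained space complexity. In *Proceedings of EUROCRYPT 2018*.

Bacchus, F., Chen, X., van Beek, P., & Walsh, T. (2002). Binary vs. non-binary constraints. *Artificial Intelligence, 140*, 1–37.

Ben-Sasson, E., Impagliazzo, R., & Wigderson, A. (2004). Near optimal separation of tree-like and general resolution. *Combinatorica, 24*, 585–603.

Berkholz, C., & Nordström, J. (2016). Supercritical space-width trade-offs for resolution. In *Proceedings of ICALP 2016*. arXiv:1612.07162.

Buss, S., & Krajíček, J. (1994). An application of Boolean complexity to separation problems in bounded arithmetic. *Proceedings of the London Mathematical Society, 69*, 1–21.

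Chan, S. M. (2013). Just a pebble game. In *Proceedings of CCC 2013*.

Dechter, R., & Pearl, J. (1989). Tree clustering for constraint networks. *Artificial Intelligence, 38*, 353–366.

Dolev, D., Dwork, C., Pippenger, N., & Wigderson, A. (1983). Superconcentrators, generalizers and generalized connectors with limited depth. In *Proceedings of STOC 1983*.

Dymond, P., & Tompa, M. (1985). Speedups of deterministic machines by synchronous parallel machines. *Journal of Computer and System Sciences, 30*, 149–161.

Erdős, P., Graham, R., & Szemerédi, E. (1975). On sparse graphs with dense long paths. *Computers and Mathematics with Applications, 1*, 365–369.

Hwang, J., & Mitchell, D. (2005). 2-way vs. d-way branching for CSP. In *Proceedings of CP 2005*.

Janssen, P., Jégou, P., Nouguier, B., & Vilarem, M. (1989). A filtering process for general constraint-satisfaction problems: Achieving pairwise-consistency using an associated binary representation. In *Proceedings of the IEEE Workshop on Tools for Artificial Intelligence*.

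Kuznetsov, A., & Tsybakov, B. (1974). Coding in a memory with defective cells. *Problemy Peredachi Informatsii, 10*(2), 52–60.

Li, X., & Zhong, Y. (2026). Non-malleable affine extractors with small error and complexity lower bounds. arXiv:2610.02407.

Pudlák, P. (2000). Proofs as games. *American Mathematical Monthly, 107*, 541–550.

Pudlák, P., & Impagliazzo, R. (2000). A lower bound for DLL algorithms for k-SAT. In *Proceedings of SODA 2000*.

Razborov, A. (2016). A new kind of tradeoffs in propositional proof complexity. *Journal of the ACM, 63*(2).

Rossi, F., Petrie, C., & Dhar, V. (1990). On the equivalence of constraint satisfaction problems. In *Proceedings of ECAI 1990*.

Samaras, N., & Stergiou, K. (2005). Binary encodings of non-binary constraint satisfaction problems: Algorithms and experimental results. *Journal of Artificial Intelligence Research, 24*, 641–684. arXiv:1109.5714.

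Stergiou, K., & Walsh, T. (1999). Encodings of non-binary constraint satisfaction problems. In *Proceedings of AAAI 1999*.

Urquhart, A. (2011). The depth of resolution proofs. *Studia Logica, 99*, 349–364.
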